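# A Short Proof of the Regret Bound for Strategic ULCB

Claude

*Autonomous unpublished manuscript*

## Abstract

Regret guarantees for self-play are usually proved by following a confidence interval along each sampled trajectory and collecting the errors made at every step. This work gives a simpler proof of the main theorem of Loftin, Saha, Devlin and Hofmann (2021), the regret bound for Strategic ULCB in zero-sum Markov games. We move the estimation error into the rewards, so that the algorithm plans in two games that both have the *true* transitions. Its loss is then at most the expected difference between two reward functions. The proof consists of one induction with no error terms, Hoeffding's inequality under one union bound, and a count of visits. It gives the theorem with the stated bonus, constant and failure probability.

## 1 Introduction

An agent that learns a competitive game by self-play must decide which parts of the game are worth its data. Loftin et al. (2021) proposed Strategic ULCB, in which each player explores with a minimax policy for its own optimistic estimate of the game. Their main theorem says that this selective exploration still achieves $\tilde O(\sqrt K)$ regret over $K$ episodes.

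Their proof follows Bai and Jin (2020). It imports an $L_1$ deviation bound and shows by induction that the value estimates are valid confidence bounds. A second recursion then tracks the width of these bounds along the sampled trajectory. At each step it exchanges the empirical transitions for the true ones and produces two martingale terms, one for the actions and one for the next state.

In this paper we show that the recursion along the trajectory, and both of its martingales, can be dropped. Once planning for an episode is finished, the model error at a state and joint action is just a number, and we may treat it as part of the reward. The two games solved by the algorithm then differ from the true game, and from each other, only in their rewards. Since expected return is linear in the reward, the argument for matrix games applies to entire policies.

Section 4 states the theorem and explains this reduction, and Appendix A gives the complete proof. The same lemma also yields the companion result on strategic efficiency (Appendix B).

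## 2 Preliminaries

We consider a two-player zero-sum Markov game with horizon $H$. Its state sets $\mathcal S_1,\dots,\mathcal S_H$ have at most $S$ elements each, and we label states by their step so that these sets are disjoint. Play starts at $s_1$ and ends in a terminal state, $\mathcal S_{H+1}=\{\bot\}$, at which all value functions are zero. In each state the max-player has at most $A$ actions and the min-player at most $B$.

An *entry* is a triple $x=(s,a,b)$ of a state and a joint action, so there are at most $M=HSAB$ entries. An entry at step $h$ has a deterministic reward $R(x)\in[0,1]$ and a transition distribution $P(\cdot\mid x)$ on $\mathcal S_{h+1}$. We write $Pv(x)=\sum_{s'}P(s'\mid x)v(s')$.

For Markov policies $\mu,\nu$ and any real function $r$ on entries, let $V_r^{\mu,\nu}(s)$ be the expected sum of $r$ from $s$ onward under the true transitions. It is linear and monotone in $r$, and it satisfies

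$$V_r^{\mu,\nu}(s)=\mu(s)^\top\big(r+PV_r^{\mu,\nu}\big)(s,\cdot,\cdot)\,\nu(s).\tag{1}$$

The loss of a pair of policies is

$$\mathrm{NashConv}(\mu,\nu)=\sup_{\mu'}V_R^{\mu',\nu}(s_1)-\inf_{\nu'}V_R^{\mu,\nu'}(s_1).$$

A pair of mixed strategies $(p,q)$ is a *saddle point* of a matrix $Q$, with *value* $w$, if $p'^\top Qq\le w\le p^\top Qq'$ for all mixed $p',q'$.

Our only probabilistic tool is **Hoeffding's inequality** in its martingale form (Hoeffding, 1963; see Cesa-Bianchi and Lugosi, 2006, Lemma A.7). If $Y_1,\dots,Y_n\in[0,L]$ are adapted to a filtration $(\mathcal F_i)$, then for $u>0$,

$$\Pr\Big\{\sum_{i=1}^n\big(\mathbb E[Y_i\mid\mathcal F_{i-1}]-Y_i\big)>L\sqrt{nu/2}\Big\}\le e^{-u}.\tag{2}$$

## 3 Related Work

The only earlier proof of Theorem 4.1 that we know is that of Loftin et al. (2021), adapted from Bai and Jin (2020). As printed in the arXiv version, it needs some repair to reach the stated constants. It omits the factor 2 in $\sum_{t\le n}t^{-1/2}\le2\sqrt n$, does not account for first visits, and allows probability $\delta$ for each of three failure events. Our proof shows that the statement is nevertheless correct.

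The comparison of an upper game with a lower game is not new. Loftin et al. use it in their sketch for $H=1$. Zhang and Sandholm (2021, Propositions 6.3 and 6.5) use it for the same exploration rule in extensive-form games. Their two games have empirical chance probabilities, and their rate holds in expectation and depends on the size of the explored tree, so it does not give Theorem 4.1. Cui and Du (2022) solve the same two kinds of matrix game in the offline setting and bound the loss by expected sums of bonuses.

Moving the model error into the reward is a form of the Bellman residual decomposition from single-agent reinforcement learning (Osband et al., 2019, Lemma 1; Foster and Rakhlin, 2023). Neu and Pike-Burke (2020) likewise separate the algebraic and probabilistic parts of an optimistic analysis. Our union bound over the vertices of a cube is the argument behind the $L_1$ bound of Weissman et al. (2003), and the count of visits is standard (Jaksch et al., 2010). What we add is the observation that, after this change of rewards, one deterministic comparison handles both the validity and the width of the confidence bounds, truncation included.

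## 4 Strategic Exploration with True Transitions

### 4.1 Strategic ULCB

Let $N^k(x)$ be the number of visits to $x$ before episode $k$, and let $\hat P^k(\cdot\mid x)$ be the empirical distribution of the successors seen on those visits.

**Algorithm 1 (Strategic ULCB; Loftin et al., 2021).** In episode $k$, carry out steps 1 and 2 for $h=H,\dots,1$, and then step 3.

1. At each entry $x$ of step $h$ with $t=N^k(x)\ge1$, set
$$\overline Q^k=\min\{R+\hat P^k\overline V^k+\beta_t,\;H\},\qquad \underline Q^k=\max\{R+\hat P^k\underline V^k-\beta_t,\;0\}.$$
At unvisited entries, set $\overline Q^k=H$ and $\underline Q^k=0$ (that is, $\beta_0=\infty$).
2. At each $s\in\mathcal S_h$, let $(\mu^k(s),\tilde\nu^k(s))$ be a saddle point of $\overline Q^k(s,\cdot,\cdot)$, with value $\overline V^k(s)$. Let $(\tilde\mu^k(s),\nu^k(s))$ be a saddle point of $\underline Q^k(s,\cdot,\cdot)$, with value $\underline V^k(s)$.
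3. Play the exploration policies $(\mu^k,\nu^k)$, visiting entries $x^k_1,\dots,x^k_H$.

Both value estimates lie in $[0,H]$. The upper one is nonnegative and truncated at $H$, and the lower one is truncated at $0$ and gains at most $1$ per step. Regret is measured on the evaluation policies:

$$\mathrm{Regret}(K)=\sum_{k=1}^K\mathrm{NashConv}(\tilde\mu^k,\tilde\nu^k).$$

**Theorem 4.1** (Loftin et al., 2021, Theorem 4.1). *Let $K\ge3$, $\delta\in(0,1)$ and $\ell=\ln(KHSAB/\delta)$. With bonus $\beta_t=H\sqrt{2S\ell/t}$, Algorithm 1 satisfies*

$$\mathrm{Regret}(K)\le6\sqrt{2KH^4S^2AB\,\ell}$$

*with probability at least $1-\delta$.*

For $\delta=0$ or $\delta\ge1$ the claim is vacuous. The proof is in Appendix A. To see the idea, take a matrix game $R$ with bounds $\underline r\le R\le\overline r$, and let $(\mu,\tilde\nu)$ and $(\tilde\mu,\nu)$ be saddle points of $\overline r$ and $\underline r$. For all $\mu',\nu'$,

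$$\mu'^\top R\tilde\nu-\tilde\mu^\top R\nu'\;\le\;\mathrm{value}(\overline r)-\mathrm{value}(\underline r)\;\le\;\mu^\top(\overline r-\underline r)\nu.$$

For a general horizon, we regroup the update as

$$R+\hat PV\pm\beta=\big[R\pm\beta+(\hat P-P)V\big]+PV.$$

This is a backup under the true transitions, with the bracket as its reward. When the bonus dominates the model error, the two brackets lie on either side of $R$, and the same chain holds for whole policies. Its right-hand side is an expectation over exactly the episode that the learner is about to play.

### 4.2 Strategic Efficiency

Suppose now that transitions are deterministic. Let $D_k$ be the set of deterministic games, with rewards in $[0,H]$ and an extra absorbing state, that agree with all observations before episode $k$. An algorithm is *strategically efficient* with respect to these sets if each $\mu^k$ is a maximin policy of some game in $D_k$, and each $\nu^k$ is a minimax policy of some game in $D_k$.

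**Theorem 4.2** (after Loftin et al., 2021, Theorem 4.2). *In a deterministic game, run Algorithm 1 with $\beta_t=0$ for $t\ge1$ and without truncation at visited entries. Then it is strategically efficient with respect to the sets $D_k$.*

The proof is in Appendix B. The original proof also uses the untruncated update at visited entries, and we state this convention because it is needed.

**Remark 4.1.** Let $H=2$, and give the min-player a single action. Let two actions at $s_1$, with rewards $1$ and $0$, lead to the same state, which has three actions. With truncation, both initial actions have $\overline Q^k=2$ for $k\le3$. The algorithm may therefore try each once and then choose the one with reward $0$, which is suboptimal in every game of $D_3$. This issue does not affect Theorem 4.1, which we prove with the truncation in place.

## 5 Conclusion

Strategic ULCB can be read as planning under the true transitions with one reward that is too large and one that is too small. Its regret bound follows by subtracting the two rewards and counting visits. The comparison lemma does not depend on how these rewards were obtained, so it also applies to other bonuses and estimators that keep them on either side of $R$.

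## A Proof of Theorem 4.1

The following lemma is deterministic and involves neither the data nor the bonus.

**Lemma A.1.** *Let $V(\bot)=0$, and let $V(s)$ be the value of the matrix $Q(s,\cdot,\cdot)$ at every other state. Let $\mu',\nu'$ be any policies.*

*(i) If $Q=\min\{r+PV,H\}$ with $r\ge R$, and $(\mu,\tilde\nu)$ is a saddle point of $Q$ at every state, then*
$$V_R^{\mu',\tilde\nu}\le V\le V_r^{\mu,\nu'}.$$

*(ii) If $Q=\max\{r+PV,0\}$ with $r\le R$, and $(\tilde\mu,\nu)$ is a saddle point of $Q$ at every state, then*
$$V_r^{\mu',\nu}\le V\le V_R^{\tilde\mu,\nu'}.$$

*Proof.* Claim (i) holds at $\bot$. If it holds on $\mathcal S_{h+1}$, then at every entry of step $h$,

$$R+PV_R^{\mu',\tilde\nu}\;\le\;Q\;\le\;r+PV_r^{\mu,\nu'}.$$

The truncation does not affect the first inequality, because its left side is a true expected return and so is at most $H$. By (1) and the saddle-point property, for $s\in\mathcal S_h$,

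$$V_R^{\mu',\tilde\nu}(s)\le\mu'(s)^\top Q(s,\cdot,\cdot)\,\tilde\nu(s)\le V(s)\le\mu(s)^\top Q(s,\cdot,\cdot)\,\nu'(s)\le V_r^{\mu,\nu'}(s).$$

For (ii), exchange the players, reverse the inequalities, and use that true returns are at least $0$. ∎

*Proof of Theorem 4.1.* Put

$$\Gamma=\sqrt{2KH^4S^2AB\,\ell}=\beta_1\sqrt{KHM},\qquad c_t=\min\{2H,\tfrac52\beta_t\},\qquad Z_k=\sum_{h=1}^Hc_{N^k(x_h^k)}.$$

Thus $c_0=2H$ and $Z_k\in[0,2H^2]$. Let $\mathbb E_k$ denote expectation given the history up to the start of play in episode $k$, including the policies chosen for it.

**One union bound.** We may suppose that each entry has an i.i.d. list of successors, drawn in advance and revealed one per visit. Let $\hat P_t(\cdot\mid x)$ be the empirical distribution of the first $t$ of them, so that $\hat P^k=\hat P_t$ at $x$ when $N^k(x)=t$. By (2) with $u=S\ell$, each of the following inequalities fails with probability at most $e^{-S\ell}$:

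$$\sum_{k=1}^K\mathbb E_kZ_k\le\sum_{k=1}^KZ_k+H^2\sqrt{2KS\ell},\tag{3}$$

$$(P-\hat P_t)v(x)\le H\sqrt{S\ell/(2t)}=\beta_t/2.\tag{4}$$

In (4), $x$ ranges over entries, $t$ over $1,\dots,K$, and $v$ over the nonconstant $\{0,H\}$-valued functions on the states of the next step. The total number of inequalities is at most

$$1+KM(2^S-2)\le KM(2^S-1)\le KM\,3^{S-1}\le\delta e^{S\ell},$$

since $e^\ell=KM/\delta\ge3$. So with probability at least $1-\delta$ they all hold, and we work on this event.

Inequality (4) is trivial for constant $v$, so it holds at every vertex of the cube of $[0,H]$-valued functions, and by linearity on the whole cube. Applying it to $v$ and to $H-v$ gives

$$|(\hat P^k-P)v(x)|\le\beta_t/2\quad\text{whenever }t=N^k(x)\ge1\text{ and }0\le v\le H.\tag{5}$$

**One episode.** Fix $k$ and drop it from the superscripts. At an entry with $t\ge1$ previous visits, define

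$$\overline r=\min\{R+\beta_t+(\hat P-P)\overline V,\;H\},\qquad \underline r=\max\{R-\beta_t+(\hat P-P)\underline V,\;-H\}.$$

At an unvisited entry, let $\overline r=H$ and $\underline r=-H$. Because $P\overline V\ge0$ and $P\underline V\le H$, the updates of Algorithm 1 read, at every entry,

$$\overline Q=\min\{\overline r+P\overline V,\;H\},\qquad\underline Q=\max\{\underline r+P\underline V,\;0\}.$$

By (5) we have $\underline r\le R\le\overline r$, so both parts of Lemma A.1 apply. They give

$$\mathrm{NashConv}(\tilde\mu,\tilde\nu)\le\overline V(s_1)-\underline V(s_1)\le V_{\overline r}^{\mu,\nu}(s_1)-V_{\underline r}^{\mu,\nu}(s_1)=\mathbb E_k\sum_{h=1}^H(\overline r-\underline r)(x_h).\tag{6}$$

They also give $\underline V\le V_R^{\tilde\mu,\tilde\nu}\le\overline V$, so (5) applies to $v=\overline V-\underline V$. At visited entries, therefore,

$$\overline r-\underline r\le2\beta_t+(\hat P-P)(\overline V-\underline V)\le\tfrac52\beta_t.$$

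Since also $\overline r-\underline r\le2H$ everywhere, the right side of (6) is at most $\mathbb E_kZ_k$.

**Counting visits.** An entry is visited at most once per episode. If it is visited $n\ge1$ times in all, its contribution to $\sum_kZ_k$ is

$$c_0+\dots+c_{n-1}\le\tfrac52\beta_1\Big(1+\sum_{t=1}^{n-1}t^{-1/2}\Big)\le5\beta_1\sqrt n,$$

where we used $\beta_1\ge H$ and $\sum_{t=1}^nt^{-1/2}\le2\sqrt n-1$. There are $KH$ visits to at most $M$ entries, so Cauchy–Schwarz gives $\sum_kZ_k\le5\beta_1\sqrt{KHM}=5\Gamma$. The last term of (3) equals $\Gamma/\sqrt{SAB}\le\Gamma$. Hence

$$\mathrm{Regret}(K)\le\sum_{k=1}^K\mathbb E_kZ_k\le5\Gamma+\Gamma=6\Gamma.\qquad∎$$

## B Proof of Theorem 4.2

Fix $k$, and define a game $(R',P')\in D_k$ as follows. Visited entries keep their observed reward and successor. Each unvisited entry pays $H$ and, unless the episode ends there, leads to the absorbing state, which pays nothing. Setting $\overline Q^k$ and $\overline V^k$ to zero at that state, we have $\overline Q^k=R'+P'\overline V^k$ at every entry.

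The proof of Lemma A.1 uses the bounds on $R$ only to pass the truncation, so without truncation it holds for arbitrary rewards. Apply part (i) in the game $(R',P')$ with $r=R'$. With values computed in that game,

$$\sup_{\mu'}\inf_{\nu'}V_{R'}^{\mu',\nu'}\le\sup_{\mu'}V_{R'}^{\mu',\tilde\nu^k}\le\overline V^k\le\inf_{\nu'}V_{R'}^{\mu^k,\nu'}.$$

Thus $\mu^k$ is a maximin policy of this game. If unvisited entries pay $0$ instead, part (ii) shows in the same way that $\nu^k$ is a minimax policy of the resulting game in $D_k$. ∎
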